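# Sharp step size dependence of the inertial hybrid algorithm in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian and Jiang tested their inertial hybrid algorithm with inertial parameter 2, and the reported iteration counts depend only weakly on the step size. We ask whether inertia can make up for a step size that is too small. Consider a monotone $L$-Lipschitz mapping, a fixed relaxation parameter $\gamma\in(0,2)$, constant inertia $\alpha\ge0$ and a constant step size $\lambda\le 1/(2L)$. Let $K$ be the least constant such that, counting from the third iteration, the residual always falls to $\varepsilon$ within $KR^2/\varepsilon^2$ iterations, where $R$ is the initial distance to the solution set. For unconstrained problems we prove that $K$ has the exact order $(1+\alpha)^2L/\lambda+(1-\alpha)_+^2/\lambda^2$. As $\lambda L\to0$, the best inertia tends to $1$ and the best constant is $(6+o(1))L/(\gamma\lambda)$. With constraints and $\gamma\le1$ the gain disappears, but a primal–dual reformulation restores it. On the real line, under an error bound, $\alpha>1$ makes the dependence on $\lambda$ logarithmic.

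**MSC:** 47H05; 47J25; 65K15; 90C60

**Keywords:** Variational inequality problem; Inertial hybrid algorithm; Projection and contraction method; Iteration complexity; Monotone mapping

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $F:H\to H$ be monotone and $L$-Lipschitz continuous. We study the variational inequality

$$x^*\in C,\qquad \langle Fx^*,x-x^*\rangle\ge0\quad\forall x\in C,\tag{1.1}$$

whose solution set $VI(C,F)$ is assumed nonempty. For $C=H$ it is the equation $Fx^*=0$.

In 1976, Korpelevich [1] introduced the extragradient method

$$y_n=P_C(x_n-\lambda Fx_n),\qquad x_{n+1}=P_C(x_n-\lambda Fy_n).\tag{1.2}$$

He's projection and contraction method [2] of 1997 replaces the second projection by an explicit correction. Dong et al. [3] applied that method at the inertial point

$$w_n=x_n+\alpha_n(x_n-x_{n-1}).\tag{1.3}$$

Strong convergence can be enforced by the hybrid step of Haugazeau [4] (see also [5, 6]), which was combined with inertia in [7]. In 2020, Tian and Jiang [8] joined these ingredients in Algorithm 1 below and proved its strong convergence.

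Inertial parameters are usually taken in $[0,1)$, as in [3, 9], but the experiments of [8] use $\alpha_n=2$. In Table 1 of that paper, reducing $\lambda$ from $0.05$ to $0.01$ multiplies the iteration count of (1.2) by about $4.7$. It multiplies that of the inertial hybrid algorithm by only $1.4$ to $2.2$. This suggests a question.

*Can inertia make up for a step size that is too small, and how much inertia does this take?*

Small steps are unavoidable when only a crude upper bound for $L$ is known. The standard convergence proof, made quantitative, gives $O((1+\alpha)^2R^2/(\lambda\varepsilon)^2)$ iterations for residual $\varepsilon$, a bound that inertia only worsens. Pang [10] obtained rates and lower bounds for Haugazeau's method without inertia. Complexity estimates for inertial methods without the hybrid projection appear in [11, 12]. We know of no earlier result in which the inertial step (1.3) improves the order of a worst-case bound for a hybrid projection method.

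We answer the question for constant parameters with $\lambda L\le1/2$. Write the worst-case iteration count, from the third iteration on and over all starting points, as $KR^2/\varepsilon^2$. For $C=H$ we prove

$$K\asymp\frac{(1+\alpha)^2L}{\lambda}+\frac{(1-\alpha)_+^2}{\lambda^2},$$

with constants depending only on the relaxation parameter $\gamma$. Thus every fixed $\alpha<1$ costs $\lambda^{-2}$, and every fixed $\alpha\ge1$ costs $\lambda^{-1}$. At $\alpha=1$ our upper and lower bounds have the same leading constant, and this choice is asymptotically optimal as $\lambda L\to0$. For general $C$ and $\gamma\le1$, no $\alpha$ improves on $\lambda^{-2}$. Section 4 removes this obstacle by a reformulation, and Section 5 explains the table of [8].

The idea that momentum turns a small step into its square root goes back to Polyak's work on minimization [13]. The reflected point $2x_n-x_{n-1}$ was used for variational inequalities by Malitsky [14], to save an evaluation of $F$. Our upper bound rests on a sign property of the hybrid step, which acts as a built-in version of the gradient restart of O'Donoghue and Candès [15]. The gain concerns $\lambda$ only: anchored methods such as [16] have a better dependence on $\varepsilon$.

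## 2 Preliminaries

We write $t_+=\max\{t,0\}$, and $P_C$ is the metric projection. We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle p,p'\rangle=\operatorname{Re}(p\overline{p'})$. The first lemma is standard.

**Lemma 2.1** *Suppose that the sets $H_j=\{u:\langle a_j,u\rangle\le b_j\}$, $j=1,2$, intersect. A point $z\in H_1\cap H_2$ equals $P_{H_1\cap H_2}x$ if and only if $x-z=\nu_1a_1+\nu_2a_2$, where $\nu_j\ge0$ and $\nu_j=0$ unless $\langle a_j,z\rangle=b_j$. In finite dimensions, this projection is continuous in $(x,a_j,b_j)$ wherever some point satisfies both inequalities strictly.*

**Lemma 2.2** (Poincaré–Miranda, see [17]) *Let $G_1,\dots,G_d$ be continuous real functions on a product of $d$ compact intervals. Suppose that each $G_j$ is positive on one of the two faces where the $j$th variable is extreme, and negative on the other. Then $G_1,\dots,G_d$ have a common zero.*

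## 3 Main result

Throughout, $\alpha\ge0$, $\gamma\in(0,2)$ and $0<\lambda\le1/(2L)$. We put

$$h=\gamma\lambda,\qquad \ell=\lambda L,\qquad \tau=\frac{1+\ell}{1-\ell}\le3.$$

**Algorithm 1** ([8], with constant parameters) Given $x_0,x_1\in H$, compute for $n\ge1$

$$\begin{cases}w_n=x_n+\alpha(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda Fw_n),\\ d_n=w_n-y_n-\lambda(Fw_n-Fy_n),\\ z_n=w_n-\gamma\beta_nd_n,\\ C_n=\{u:\|z_n-u\|\le\|w_n-u\|\},\\ Q_n=\{u:\langle u-x_n,x_1-x_n\rangle\le0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_1,\end{cases}$$

where $\beta_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$, and $\beta_n=0$ if $d_n=0$.

The square in $\beta_n$ is missing from the statement in [8], but is used in its proof, see [8, (3.5)]. If $w_n=y_n$, then $w_n$ is a solution, and we let the iteration continue with $C_n=H$. Put

$$R=\operatorname{dist}(x_1,VI(C,F)),\qquad r_n=\frac{\|w_n-y_n\|}{\lambda},\qquad n(\varepsilon)=\min\{n\ge3:r_n\le\varepsilon\}.$$

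For $C=H$ the residual is $r_n=\|Fw_n\|$. Let $K(\alpha,\lambda)$ be the least constant such that

$$n(\varepsilon)\le3+K(\alpha,\lambda)R^2/\varepsilon^2$$

for all $H$, $F$, $x_0$, $x_1$ and $\varepsilon>0$ with $C=H$. Define $K_{\rm con}(\alpha,\lambda)$ in the same way, allowing every $C$. A run with $r_n>\varepsilon$ for $3\le n\le N$ shows that the corresponding constant is at least $(N-2)\varepsilon^2/R^2$.

We also write

$$v_n=x_{n+1}-x_n,\qquad g_n=d_n/\lambda,\qquad \kappa_n=\tfrac\gamma2\langle w_n-y_n,g_n\rangle .$$

For $C=H$, we have $g_n=Fy_n$ and $\kappa_n=\frac h2\langle Fw_n,Fy_n\rangle$. The next lemma collects what we need from [8].

**Lemma 3.1** *We have $C_n=\{u:\langle g_n,w_n-u\rangle\ge\kappa_n\}$, $VI(C,F)\subset C_n\cap Q_n$, and*

$$\|g_n\|\le(1+\ell)r_n,\qquad \kappa_n\ge\tfrac h2(1-\ell)r_n^2,\qquad \sum_{n\ge1}\|v_n\|^2\le R^2 .$$

*Proof* The first two inequalities follow from Lipschitz continuity. Expanding $\|z_n-u\|^2$ gives the formula for $C_n$. For a solution $u$, monotonicity and the definition of $y_n$ give $\langle g_n,y_n-u\rangle\ge0$ [8, (3.7)]. Since $\gamma<2$, it follows that $u\in C_n$. As $Q_1=H$ and $C_n\cap Q_n\subset Q_{n+1}$, also $u\in Q_n$. Hence $\|x_n-x_1\|\le R$. Finally, $x_{n+1}\in Q_n$ gives

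$$\|v_n\|^2\le\|x_{n+1}-x_1\|^2-\|x_n-x_1\|^2,\tag{3.1}$$

and we sum over $n$. □

When $x_n\neq x_1$, let $g_n^\perp$ denote the component of $g_n$ orthogonal to $x_n-x_1$.

**Lemma 3.2** *Put $D_n=(\kappa_n-\alpha\langle g_n,v_{n-1}\rangle)_+$. Then $-\langle g_n,v_n\rangle=D_n\ge0$. Suppose moreover that $x_n\ne x_1$ and $g_n^\perp\ne0$, and put*

$$\nu_n=\frac{D_n}{\|g_n^\perp\|^2},\qquad \theta_n=1+\nu_n\frac{\langle g_n,x_n-x_1\rangle}{\|x_n-x_1\|^2}.$$

*If $\theta_n\ge0$, then equality holds in (3.1) and*

$$v_n=-\nu_ng_n^\perp,\qquad x_{n+1}-x_1=\theta_n(x_n-x_1)-\nu_ng_n.\tag{3.2}$$

*Proof* We have $x_n=P_{Q_n}x_1$, and $x_n\in C_n$ exactly when $D_n=0$. In that case $v_n=0$. Otherwise $x_{n+1}$ lies on the boundary of $C_n$, which means $-\langle g_n,v_n\rangle=D_n$. The point defined by (3.2) then lies on both boundaries, and Lemma 2.1 applies. □

**Theorem 3.3** *For every $C$,*

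$$\Big(\sum_{n\ge3}r_n^2\Big)^{1/2}\le\frac{2\tau(1+\alpha)}{h}R.\tag{3.3}$$

*If $C=H$, then also*

$$\Big(\sum_{n\ge3}r_n^2\Big)^{1/2}\le\Bigg(\frac{2\tau(1-\alpha)_+}{h}+\sqrt{\frac{2\tau\alpha(1+2\alpha)L}{h}}\Bigg)R.\tag{3.4}$$

*Proof* Let $E=\sum_{n\ge3}r_n^2$. Since $x_{n+1}\in C_n$,

$$\kappa_n\le\langle g_n,\alpha v_{n-1}-v_n\rangle.\tag{3.5}$$

By Lemma 3.1, $r_n\le(2\tau/h)(\alpha\|v_{n-1}\|+\|v_n\|)$. This gives (3.3), and in particular $E<\infty$.

Now let $C=H$. By Lemma 3.2, inequality (3.5) can be written as

$$\kappa_n\le D_n-\alpha D_{n-1}+\alpha\langle g_n-g_{n-1},v_{n-1}\rangle.\tag{3.6}$$

The mapping $w\mapsto F(w-\lambda Fw)$ is $(1+\ell)L$-Lipschitz, and $w_n-w_{n-1}=(1+\alpha)v_{n-1}-\alpha v_{n-2}$. The Cauchy–Schwarz inequality therefore gives

$$\sum_{n\ge3}|\langle g_n-g_{n-1},v_{n-1}\rangle|\le(1+\ell)(1+2\alpha)LR^2.$$

Because every $D_n$ is nonnegative,

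$$\sum_{n=3}^N(D_n-\alpha D_{n-1})\le D_N+(1-\alpha)_+\sum_{n=3}^{N-1}D_n .$$

Also $D_n\le(1+\ell)r_n\|v_n\|$, so $D_N\to0$ and $\sum_{n\ge3}D_n\le(1+\ell)R\sqrt E$. Summing (3.6), we obtain

$$E\le\frac{2\tau}{h}\Big((1-\alpha)_+R\sqrt E+\alpha(1+2\alpha)LR^2\Big),$$

which implies (3.4). □

The next two theorems show that both terms in (3.4) are needed. The first uses an orbit that zigzags across a valley. Slow alternation also underlies Pang's example with two half-spaces [10, Sect. 7].

**Theorem 3.4** *Let $\alpha>0$. Then*

$$K(\alpha,\lambda)\ge(1-\ell)^2(1+\alpha)(1+2\alpha)\frac Lh .$$

*If $\gamma\le1$, then also $K_{\rm con}(\alpha,\lambda)\ge(1+2\alpha)^2/(4\gamma\lambda^2)$. Both bounds come from convex minimization problems in $\mathbb R^3$.*

*Proof* Put $(k,q)=(L(1-\ell),\,1-\gamma\ell/2)$ in the unconstrained case and $(k,q)=(1/\lambda,\,1-\gamma/2)$ in the constrained case. In both cases $1/2\le q<1$. Let

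$$m=1+2\alpha,\qquad A=m(qm+1).$$

We show that the relevant constant is at least $kA/(2h)$. This suffices, since $A\ge(1-\ell)m(m+1)$ in the first case and $A\ge m^2/2$ in the second.

Fix $0<\eta<\min\{1/(3+\alpha),\,A-q-1\}$. For small $\rho>0$ put

$$a=\rho\sqrt{h/(2kA)},\qquad b=\rho^{1/3},\qquad I=[(1-\eta)a,(1+\eta)a].$$

All asymptotic symbols refer to $\rho\to0$. They are uniform in $n$ and in the variables $\zeta,a_n$ introduced below.

*Step 1. The problems.* For $x=(s,t,\xi)$ let

$$f(s)=\max\{-\rho,L(s-1)\},\qquad e(x)=(t,\ \xi-P_{[-b,b]}\xi).$$

In the unconstrained case take $Fx=(f(s),Le(x))$. In the constrained case take $Fx=(f(s),0,0)$ and $C=\mathbb R\times\{0\}\times[-b,b]$. Each $F$ is an $L$-Lipschitz gradient of a convex function. The solution set is $\{1\}\times\{0\}\times[-b,b]$. We take $x_1=0$, so that $R=1$.

If the first coordinate of $w_n$ is at most $1-\eta/2$, then $f=-\rho$ at the first coordinates of both $w_n$ and $y_n$. In both cases this gives

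$$g_n=(-\rho,ke(w_n)),\qquad \kappa_n=k\big(Aa^2+(1-q)\|e(w_n)\|^2\big),\qquad r_n\ge\rho.\tag{3.7}$$

*Step 2. The first three iterations.* Let $\zeta$ range over a fixed compact subinterval of $(0,\infty)$. We first arrange that

$$x_2=(\eta,\ a,\ b+\zeta a).$$

Choose the last two coordinates of $w_1$ so that (3.7) gives $g_1=-(\rho/\eta)x_2$. They are $O(b)$. Choose its first coordinate so that $\langle g_1,w_1-x_2\rangle=\kappa_1$. This coordinate is $\eta+o(1)$, so (3.7) is valid. Then $P_{C_1}0=x_2$, and we set $x_0=-w_1/\alpha$.

Next, $w_2=(1+\alpha)x_2$. Since $\rho=o(b^2)$, (3.7) gives

$$\alpha\langle g_2,v_1\rangle=(1+o(1))k\alpha^2b^2,\qquad \kappa_2=(1-q+o(1))k\alpha^2b^2.$$

Hence $D_2=0$ and $w_3=x_3=x_2$.

Now $g_3^\perp=ka(0,1,\zeta)+o(a)$, $\nu_3=O(1)$ and $\theta_3=1+o(1)$. By Lemma 3.2,

$$v_3=-a\Big(\frac A{1+\zeta^2}+1-q\Big)(0,1,\zeta)+o(a).$$

Write the second coordinate of $x_4$ as $-a_4$. Then $a_4/a=A/(1+\zeta^2)-q+o(1)$, and the third coordinate is $\xi_4=b-\zeta a_4+o(a)\in(0,b)$.

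The function $A/(1+\zeta^2)-q$ decreases from $A-q>1+\eta$ to $-q$. So if the fixed range of $\zeta$ is large enough, it contains a compact interval $J$ that $\zeta\mapsto a_4$ maps onto $I$, with endpoints going to endpoints.

*Step 3. Candidate orbits.* Let

$$N=\Big\lfloor\frac{1-3\eta}{4a^2(1+\eta)^3}\Big\rfloor,\qquad(\zeta,a_5,\dots,a_N)\in J\times I^{N-4},\qquad a_3=a_{N+1}=a.$$

Put $t_n=(-1)^{n+1}a_n$ and $W_n=(1+\alpha)a_n+\alpha a_{n-1}$. For $4\le n\le N$ define

$$g_n=(-\rho,\ (-1)^{n+1}kW_n,\ 0),\qquad x_{n+1}=x_n-\nu_ng_n^\perp ,$$

where now $\nu_n$ is chosen to make the second coordinate of $x_{n+1}$ equal to $t_{n+1}$. Define $\theta_n$ from this $\nu_n$ as in Lemma 3.2. We claim that $x_n=(s_n,t_n,\xi_n)$ is well defined and satisfies

$$s_n\ge\eta/2,\qquad \|x_n\|\le1-\eta,\qquad 0<\xi_n<b.$$

This holds for $n=4$. If it holds up to $n$, then $x_n/\|x_n\|=(1,0,0)+o(1)$, so $g_n^\perp=(0,(-1)^{n+1}kW_n,0)+o(a)$. Thus $\nu_n$ is well defined, positive and bounded, and

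$$v_n=(0,\ t_{n+1}-t_n,\ 0)+o(a).\tag{3.8}$$

Since $\langle g_n,x_n\rangle=-\rho s_n+O(a^2)<0$, we have $\theta_n<1$ and $\theta_n=1-o(1)$. Hence $\xi_{n+1}=\theta_n\xi_n\in(0,b)$. Moreover,

$$0\le\|x_{n+1}\|^2-\|x_n\|^2=\|v_n\|^2\le4a^2(1+\eta)^3.$$

It follows that $\eta^2\le\|x_{n+1}\|^2\le\eta^2+o(1)+1-3\eta\le(1-\eta)^2$. The step $v_n$ and the last two coordinates of $x_{n+1}$ are $o(1)$, so $s_{n+1}\ge\eta/2$. This proves the claim.

For $4\le n\le N$, the point $w_n=x_n+\alpha v_{n-1}$ therefore has first coordinate at most $1-\eta/2$ and third coordinate in $(0,b)$. So the vector $g_n$ defined above is the one given by (3.7).

*Step 4. One candidate is a run of the algorithm.* By Lemma 2.1, it is enough that

$$G_n:=\big(\langle g_n,w_n-x_{n+1}\rangle-\kappa_n\big)/k$$

vanish for $4\le n\le N$. These functions are continuous on $J\times I^{N-4}$. By (3.7) and (3.8),

$$G_n=W_n(qW_n+a_{n+1})-Aa^2+o(a^2).$$

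Note that $2qm+1-m\ge1$. If $a_n=(1+\eta)a$, then $W_n\ge(m+\eta)a$ and $a_{n+1}\ge(1-\eta)a$, so

$$G_n/a^2\ge\eta(2qm+1-m)-(1-q)\eta^2+o(1)>0.$$

If $a_n=(1-\eta)a$, then $W_n\le(m-\eta)a$ and $a_{n+1}\le(1+\eta)a$, so

$$G_n/a^2\le-\eta(2qm+1-m)+o(1)<0.$$

Lemma 2.2 gives a common zero. The resulting run has $r_n\ge\rho$ for all $n\le N$, so the constant is at least $(N-2)\rho^2$. Letting $\rho\to0$ and then $\eta\to0$ gives $kA/(2h)$. □

For $\alpha<1$, the slow orbits circle around an axis.

**Theorem 3.5** *We have*

(a) *$K(\alpha,\lambda)\ge(1-\alpha)^2/(90\gamma\lambda^2)$ for $0<\alpha<1$;*

(b) *$K(0,\lambda)\ge1/(2\gamma\lambda^2)$.*

*Proof* Let $H=\mathbb R\times\mathbb C$ and write $x_n=(s_n,p_n)$.

(a) For small $\omega,\eta>0$ take $F(s,p)=(\eta(s-R),i\omega p)$ and $x_1=0$. The solution is $x^*=(R,0)$, where $R$ is chosen next.

*Step 1. The first iteration.* We have $g_1=M(w_1-x^*)$, where $M$ is linear, invertible and independent of $R$. For $\delta>0$ choose $x_0$ so that $w_1-x^*=-\delta M^{-1}(1,1)$. Then $g_1=-\delta(1,1)$. The point $(1,1)$ lies on the boundary of $C_1$ exactly when

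$$\delta(R-2)=\langle g_1,w_1-x^*\rangle-\kappa_1 .$$

The right side is $\delta^2$ times a number independent of $R$ and $\delta$. We define $R$ by this equation, so that $x_2=(1,1)$. We choose $\delta=\delta(\eta)$ so small that $R\to2$ as $\eta\to0$.

*Step 2. The limiting recursion.* Set $\eta=0$ and continue from $x_1=0$, $x_2=(1,1)$ by formula (3.2). Let $\hat p_n$ be the second coordinate of $w_n$. Then

$$g_n=(0,(i\omega+\lambda\omega^2)\hat p_n),\qquad r_n=\omega|\hat p_n|\le\|g_n\|,\qquad \kappa_n=\tfrac h2r_n^2.$$

Put $\sigma=h\omega/(1-\alpha)$ and $N=\lfloor\gamma/(10\sigma^2)\rfloor$. We claim that, for small $\omega$ and $2\le n\le N$,

$$|\hat p_n|>\tfrac23,\qquad g_n^\perp\neq0,\qquad\|v_n\|\le\sigma,\qquad|\theta_n-1|\le2\sigma^2/\gamma.\tag{3.9}$$

Assume this for the indices $2,\dots,n-1$. Then $2\le\|x_n\|^2\le2+N\sigma^2\le2.2$. Since $s_{j+1}=\theta_js_j$, also $s_n^2\le e^{0.4}<3/2$. Thus $1/2<|p_n|^2\le2.2$. It follows that $2/3<|\hat p_n|\le3/2$ if $n\ge3$, while $\hat p_2=1+\alpha$.

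For $n\ge3$ we use $\langle g_n,x_n\rangle=\lambda r_n^2-\alpha\langle g_n,v_{n-1}\rangle$ and $\lambda\omega\le\sigma/\gamma$ to get

$$|\langle g_n,x_n\rangle|\le\frac{4\sigma}{\gamma}\|g_n\|,\qquad D_n\le\frac{3+\alpha}{4}\,\sigma\|g_n\|.$$

For $n=2$ we have $v_1=x_2$ and $0<\langle g_2,x_2\rangle\le\lambda\omega\|g_2\|$. So the first estimate still holds, and $D_2\le\kappa_2\le(1-\alpha)\sigma\|g_2\|$.

In either case $\|g_n^\perp\|=(1-O(\omega^2))\|g_n\|$, and $D_n/(\sigma\|g_n\|)$ is at most a fixed number below $1$. Hence $\nu_n\|g_n\|\le\sigma$ for small $\omega$, and (3.9) follows.

*Step 3. Return to $\eta>0$.* Formula (3.2) is continuous in the data, and the conditions $g_n^\perp\ne0$, $\theta_n>0$ are open. For fixed $\omega$ and small $\eta$, the true run therefore has $r_n>2\omega/3$ for $2\le n\le N$. Letting $\eta\to0$ gives $K(\alpha,\lambda)\ge(N-2)\omega^2/9$. Letting $\omega\to0$ proves (a).

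(b) Here $w_n=x_n$, so $x_0$ cannot be used to place the orbit. We first run the algorithm with

$$F_0(s,p)=(-1,iLp),\qquad x_1=(0,\zeta),\qquad\zeta\in[0,1].$$

With $c=iL+\lambda L^2$ and $X_n=L^2|p_n|^2$, we have

$$g_n=(-1,cp_n),\qquad r_n^2=1+X_n,\qquad D_n=\kappa_n=\tfrac h2(1+X_n).$$

By Lemma 2.1, $s_{n+1}=\theta s_n+\nu$ with $\theta\ge0$, and $\nu>0$ because $x_n\notin C_n$. Inductively, $s_n>0$ for $n\ge2$, and $(s,0)$ is interior to $C_n\cap Q_n$ for large $s$. So the run is well defined although $F_0$ has no zero, and each $x_n$ is continuous in $\zeta$. Since $\|v_n\|\ge\kappa_n/\|g_n\|\ge h/3$, (3.1) shows that $\|x_n-x_1\|\to\infty$ uniformly in $\zeta$.

*Step 1. An attracting circle.* Suppose $X_n$ lies in a fixed compact subset of $(0,\infty)$. As $n\to\infty$, we have $g_n^\perp=(0,cp_n)+o(1)$ and $\theta_n=1+o(1)$, uniformly in $\zeta$. Lemma 3.2 gives $p_{n+1}=p_n-\kappa_ncp_n/|cp_n|^2+o(1)$. Therefore

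$$X_{n+1}=\Psi(X_n)+o(1),\qquad\|v_n\|^2=\frac{\kappa_n^2}{(1+\ell^2)X_n}+o(1),\tag{3.10}$$

where

$$\Psi(X)=X+\frac{\gamma\ell^2(1+X)\big(\gamma-(4-\gamma)X\big)}{4(1+\ell^2)X}.$$

The point $X^*=\gamma/(4-\gamma)$ is fixed by $\Psi$, and $\Psi'(X^*)=1-(4-\gamma)\ell^2/(1+\ell^2)\in(0,1)$. At $X^*$ the main term of $\|v_n\|^2$ is $4\lambda^2X^*/(1+\ell^2)<2\gamma\lambda^2$. Hence there are $n_0$ and a compact interval $I$ around $X^*$ such that $n\ge n_0$ and $X_n\in I$ imply

$$X_{n+1}\in I,\qquad\|x_{n+1}-x_1\|^2-\|x_n-x_1\|^2\le2\gamma\lambda^2.\tag{3.11}$$

*Step 2. For some $\zeta$ and some $n\ge n_0$, we have $X_n=X^*$.* Suppose not. For $\zeta=0$ all $X_n$ vanish. By continuity, $X_n<X^*$ for all $\zeta$ and all $n\ge n_0$.

Since $\Psi(0+)=\infty$, we can fix $X^\circ>0$ with $\Psi(X^\circ)>X^*$ and $2|c|X^\circ/L^2<h/2$. By (3.10), $X_n=X^\circ$ is impossible for large $n$. By continuity again, $X_n<X^\circ$ for all $\zeta$ and all large $n$.

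If $v_n\perp x_n-x_1$ for such an $n$, then the first coordinate of $v_n$ is $o(1)$, and

$$h/2\le-\langle g_n,v_n\rangle\le2|c|X^\circ/L^2+o(1).$$

This fails for large $n$. So there is $n_1$, independent of $\zeta$, such that $x_{n+1}$ is interior to $Q_n$ for $n\ge n_1$. By Lemma 2.1, $x_{n+1}-x_1$ is then a multiple of $g_n$, that is,

$$p_{n+1}=\zeta-c\,s_{n+1}p_n.\tag{3.12}$$

Enlarge $n_1$ so that $|c|s_{n+1}\ge2$ for $n\ge n_1$. Then $2|p_n|\le\zeta+|p_{n+1}|$. As $\{p_n\}$ is bounded, this gives $|p_n|\le\zeta$ for $n\ge n_1$.

For $\zeta=0$ we have $x_{n+1}=(nh/2,0)$, which is interior to $Q_n$. So for each fixed $n$, (3.12) holds when $\zeta$ is small. Hence the limits $\pi_n=\lim_{\zeta\to0}p_n/\zeta$ exist. With $\mu=-2/(hc)$, they satisfy $\pi_1=1$ and $\pi_{n+1}=1+n\pi_n/\mu$. Thus

$$\pi_{n+1}=\frac{n!}{\mu^{n}}\sum_{j=0}^n\frac{\mu^j}{j!}.$$

Since $e^\mu\ne0$, we get $|\pi_n|\to\infty$. This contradicts $|\pi_n|\le1$ for $n\ge n_1$.

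*Step 3. A solvable problem.* Take $\zeta$ from Step 2. By (3.11), $\|x_N-x_1\|^2\le2\gamma\lambda^2N+O(1)$. Put

$$R_0=\|x_N-x_1\|+\lambda+1/L,\qquad F(s,p)=\big(\max\{-1,L(s-R_0)\},\ iLp\big).$$

This mapping is monotone and $L$-Lipschitz, and it agrees with $F_0$ at $x_n$ and $y_n$ for $n\le N$. Its run has $r_n\ge1$ for $n\le N$, while $R^2=R_0^2+\zeta^2\le(2\gamma\lambda^2+o(1))N$. Letting $N\to\infty$ proves (b). □

We can now answer the question of Section 1.

**Theorem 3.6** *Let $\gamma\in(0,2)$, $\alpha\ge0$ and $0<\lambda L\le1/2$. The constants implied by $\asymp$ depend only on $\gamma$.*

(i) *We have*
$$K(\alpha,\lambda)\asymp\frac{(1+\alpha)^2L}{\lambda}+\frac{(1-\alpha)_+^2}{\lambda^2}.$$

(ii) *For $\alpha=1$,*
$$(1-\lambda L)^2\,\frac{6L}{\gamma\lambda}\le K(1,\lambda)\le\frac{1+\lambda L}{1-\lambda L}\cdot\frac{6L}{\gamma\lambda}.$$

(iii) *As $\lambda L\to0$, $\inf_{\alpha\ge0}K(\alpha,\lambda)=(6+o(1))L/(\gamma\lambda)$. Every choice $\alpha=\alpha(\lambda)$ that attains this asymptotic value tends to $1$.*

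(iv) *If $\gamma\le1$, then $K_{\rm con}(\alpha,\lambda)\asymp(1+\alpha)^2/\lambda^2$.*

*Proof* Since $(n(\varepsilon)-3)\varepsilon^2\le\sum_{n\ge3}r_n^2$, Theorem 3.3 gives the upper bounds in (i), (ii) and (iv). Theorems 3.4 and 3.5 give the lower bounds. For $\alpha=0$ we also use $\lambda^{-2}\ge2L/\lambda$ and $K_{\rm con}\ge K$.

For (iii), by (ii) we need only consider $\alpha$ with $K(\alpha,\lambda)\le7L/h$. Theorem 3.5 then gives $(1-\alpha)_+^2\le630\ell$, so $\alpha\ge1-o(1)$. The function $(1+\alpha)(1+2\alpha)$ is strictly increasing and equals $6$ at $\alpha=1$. Both assertions now follow from Theorem 3.4. □

*Remark 3.7* For $\alpha>0$, the lower bounds use the freedom to choose $x_0$. In Theorems 3.4 and 3.5(b) the residual is large from $n=1$ on, so starting the count at $n=3$ is immaterial. In Theorem 3.5(a) the residual $r_1$ is small, and the convention does matter. We have not proved that bound for runs with $x_0=x_1$.

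## 4 Application to constrained problems

By Theorem 3.6(iv), the projection onto $C$ can destroy the gain. The reason is that $g_n$, as a function of $w_n$, may then have a Lipschitz constant of order $1/\lambda$. To avoid this, we move the constraint into the mapping by the classical augmented Lagrangian construction (see [18]). On $H\times H$ define

$$T(x,p)=(Fx+e,\ p-e),\qquad\text{where } e=x+p-P_C(x+p).$$

**Algorithm 2** Apply Algorithm 1 to $T$ on $H\times H$, without constraints and with $\alpha=1$. Write $w_n=(\hat x_n,\hat p_n)$.

Each iteration uses two evaluations of $F$ and two projections onto $C$.

**Theorem 4.1** *The mapping $T$ is monotone and $(L+3)$-Lipschitz, and its zeros are the points $(x,-Fx)$ with $x\in VI(C,F)$. Let $\widetilde R$ be the distance from the anchor of Algorithm 2 to these zeros. If $\lambda(L+3)\le1/2$, then*

$$\sum_{n\ge3}\|\hat x_n-P_C(\hat x_n-F\hat x_n)\|^2\le\frac{90(L+3)}{\gamma\lambda}\widetilde R^2 .$$

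*Proof* Let $\Delta$ denote differences between two points. Firm nonexpansiveness of $I-P_C$ gives $\langle\Delta e,\Delta x+\Delta p\rangle\ge\|\Delta e\|^2$. Hence

$$\langle\Delta e,\Delta x\rangle+\langle\Delta p-\Delta e,\Delta p\rangle\ge\|\Delta e-\Delta p\|^2\ge0,$$

so $T$ is monotone. The mappings $e$ and $p-e$ are Lipschitz with constants $\sqrt2$ and $1+\sqrt2$. The squares of these constants sum to less than $9$, so $T$ is $(L+3)$-Lipschitz.

The components of $T$ satisfy $T_2=P_C(x+p)-x$ and $T_1+T_2=Fx+p$. This identifies the zeros, and it gives

$$\|x-P_C(x-Fx)\|\le\|T_2\|+\|T_1+T_2\|\le\sqrt5\,\|T(x,p)\|.$$

Now apply (3.4) with $\alpha=1$ and $\tau\le3$. □

Unless some $w_n$ is already a zero of $T$, the iterates converge strongly by [8, Theorem 3.2]. Their limit is the zero of $T$ nearest to the anchor in the product norm, and its first component solves (1.1).

## 5 The numerical experiment revisited

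The experiment that prompted our question is one-dimensional. There, for $\alpha>1$, Algorithm 1 is a doubling search in the sense of [19]: the steps grow geometrically until $w_n$ passes the solution, and then the iteration restarts.

**Theorem 5.1** *Let $H=\mathbb R$, $\alpha>1$ and $x^*=P_{VI(C,F)}x_1\ne x_1$. Suppose that, for some $\mu>0$,*

$$|x-P_C(x-\lambda Fx)|\ge\lambda\mu|x-x^*|$$

*for all $x$ between $x_1$ and $x^*$. Put $k=2+\lfloor\log_\alpha(2/(\gamma\lambda\mu))\rfloor$. Then*

$$|x_{2+jk}-x^*|\le\Big(\frac{\alpha}{1+\alpha}\Big)^jR,\qquad j\ge0.$$

*Proof* We may assume $x_1<x^*$. By Lemma 3.1 and (3.1), $x_n\le x_{n+1}\le x^*$. Put $e_n=x^*-x_n$ and $\vartheta=\gamma\lambda\mu/2$.

If $w_n\ne y_n$, then $C_n$ is a half-line with endpoint $w_n+\frac\gamma2(y_n-w_n)$. It contains $x^*$ and omits $w_n$. This is true for any value of $w_n$, and the value $x_1$ shows that $\vartheta\le1$. For $n\ge2$ there are two cases.

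- If $w_n\ge x^*$, then $x_n\in C_n$, so $w_{n+1}=x_{n+1}=x_n$.
- If $w_n<x^*$, then $v_n\ge\alpha v_{n-1}+\vartheta(x^*-w_n)\ge\max\{\alpha v_{n-1},\vartheta e_n\}$.

Let $m\ge2$ and $e_m>0$. For some $m'\in\{m,m+1\}$ we have $w_{m'}<x^*$ and $e_{m'}=e_m$. From then on, as long as $w_j<x^*$,

$$\alpha^{j-m'}\vartheta e_m\le v_j\le e_m .$$

So the first $n>m'$ with $w_n\ge x^*$ satisfies $n\le m+k$. At that index, $e_n\le\alpha v_{n-1}\le\alpha(e_m-e_n)$. Hence $e_{m+k}\le\alpha e_m/(1+\alpha)$, and the result follows by induction. □

Example 1 of [8] has $Fx=x+\sin x$, $C=[-2,5]$, $\alpha=2$, $\gamma=1$ and $x_1\in\{1,2,3\}$. Theorem 5.1 applies with $\mu=1$, and $j=32$ ensures the tolerance $10^{-5}$. The table compares the resulting bound with the counts reported in [8].

| $\lambda$ | Bound $2+32k$ | Algorithm 1, from [8] | Extragradient, from [8] |
|---|---|---|---|
| 0.05 | 226 | 82–97 | 124–139 |
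| 0.02 | 258 | 81–234 | 297–334 |
| 0.01 | 290 | 138–190 | 585–659 |

## 6 Conclusion

The weak dependence on the step size seen by Tian and Jiang has a precise cause. On the real line, under an error bound, inertia above one makes that dependence logarithmic. Theorem 3.4 rules out a general logarithmic bound for the residual already in $\mathbb R^3$. For monotone Lipschitz equations in Hilbert space, with constant parameters and arbitrary starting points, the worst-case constant $K$ drops from order $\lambda^{-2}$ to order $\lambda^{-1}$ exactly when $\alpha$ reaches one. Among all constant choices of inertia, $\alpha=1$ is asymptotically the best as $\lambda L\to0$. The leading constant for $\alpha\ne1$ remains open. For $\alpha>1$ our bounds determine it within the factor $2\alpha/(1+\alpha)<2$.

## References

1. Korpelevich, G.M.: An extragradient method for finding saddle points and for other problems. Èkon. Mat. Metody **12**, 747–756 (1976)
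2. He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
3. Dong, Q.L., Cho, Y.J., Zhong, L.L., Rassias, T.M.: Inertial projection and contraction algorithms for variational inequalities. J. Glob. Optim. **70**, 687–704 (2018)
4. Haugazeau, Y.: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
5. Solodov, M.V., Svaiter, B.F.: Forcing strong convergence of proximal point iterations in a Hilbert space. Math. Program. **87**, 189–202 (2000)
6. Nakajo, K., Takahashi, W.: Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. J. Math. Anal. Appl. **279**, 372–379 (2003)
7. Dong, Q.L., Jiang, D., Cholamjiak, P., Shehu, Y.: A strong convergence result involving an inertial forward-backward algorithm for monotone inclusions. J. Fixed Point Theory Appl. **19**, 3097–3118 (2017)
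8. Tian, M., Jiang, B.N.: Inertial hybrid algorithm for variational inequality problems in Hilbert spaces. J. Inequal. Appl. **2020**, 12 (2020)
9. Tan, B., Zhou, Z., Qin, X.: Accelerated projection-based forward-backward splitting algorithms for monotone inclusion problems. arXiv:2004.04326 (2020)
10. Pang, C.H.J.: First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247 (2015)
11. Alves, M.M., Marcavillaca, R.T.: On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects. arXiv:1812.02138 (2018)
12. Maulén, J.J., Fierro, I., Peypouquet, J.: Inertial Krasnoselskii–Mann iterations. arXiv:2210.03791 (2022)
13. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. **4**(5), 1–17 (1964)
14. Malitsky, Yu.: Projected reflected gradient methods for monotone variational inequalities. SIAM J. Optim. **25**, 502–520 (2015)
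15. O'Donoghue, B., Candès, E.: Adaptive restart for accelerated gradient schemes. Found. Comput. Math. **15**, 715–732 (2015)
16. Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In: Proceedings of the 38th International Conference on Machine Learning (2021)
17. Kulpa, W.: The Poincaré–Miranda theorem. Am. Math. Mon. **104**, 545–550 (1997)
18. Rockafellar, R.T.: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. **1**, 97–116 (1976)
19. Bentley, J.L., Yao, A.C.: An almost optimal algorithm for unbounded searching. Inf. Process. Lett. **5**, 82–87 (1976)
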